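# On a Convex Relaxation of Tikhonov Regularized Total Least Squares with Several Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multidimensional *total least squares* (TLS), the columns of a system $AX\approx B$ share one noisy matrix $A$. We study the *Tikhonov regularization* of this problem in standard form, that is, with the Frobenius norm penalty $\rho\|X\|^2$. For one right-hand side the problem is known to reduce to a one dimensional search. For several, the subproblems of that reduction are NP-hard. We give a semidefinite relaxation and a rounding procedure whose output, for arbitrary data, is optimal up to the factor $(1+\sqrt5)/2$. This constant is the exact worst-case gap of the relaxation. There is no gap if $A$ has no more rows than columns, or if $\rho\ge\rho_0$, where $\rho_0$ is the squared spectral norm of the ordinary least squares residual. The threshold is sharp: for each fixed $\theta\in(0,1)$, computing the optimal value to high accuracy is NP-hard on instances with $\rho\ge\theta\rho_0$, even if $A$ has just one more row than columns. For $\rho>\rho_0$, alternating least squares with a rotation step converges to the unique optimal solution from every starting point, with an asymptotically linear rate.

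**Key words.** total least squares, Tikhonov regularization, multiple right-hand sides, hidden convexity, semidefinite relaxation, approximation algorithm

**AMS subject classifications.** 65F20, 90C22, 90C26, 90C60

## 1. Introduction.

A linear model is often observed in several experiments at once, as when all frames of a video are degraded by the same blur. The result is a system $AX\approx B$ with $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times d}$. When both matrices are inexact, total least squares (TLS) looks for the smallest correction of $(A,B)$ that makes the system consistent [9, 17]. All columns of $B$ share the correction of $A$, so the problem does not split into $d$ smaller ones. Still, one singular value decomposition handles every $d$.

For ill-conditioned data the solution has to be regularized, either by a constraint [2, 8] or by a penalty $\rho\|Lx\|^2$ [1]. The known global results on the penalized problem concern $d=1$. Beck and Ben-Tal [1] fixed $\alpha=1+\|x\|^2$, which leaves a trust region subproblem with value $\mathcal G(\alpha)$. For $L=I$ they proved, under a mild assumption, that $\mathcal G$ is unimodal. Yang, Xia, Wang, and Peng [20] later exposed the hidden convexity of this case. For general $L$, a branch-and-bound method is given in [19], and attainment of the minimum is studied further in [13].

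Less is known when $d>1$. There are iterative methods for a tensor variant [11], and a sketching algorithm for a model that penalizes the factors of a low-rank approximation of $(A,B)$ [6]. We know of no published global guarantee when the penalty is placed on $X$ itself.

We ask how much of the hidden convexity of the case $L=I$ survives when there are several right-hand sides. Thus we consider

$$\text{(MTRTLS)}\qquad f^*=\min_{E,R,X}\left\{\|E\|^2+\|R\|^2+\rho\|X\|^2:\ (A+E)X=B+R\right\},\tag{1}$$

where $\rho>0$. The Frobenius, spectral, and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are listed in increasing order, and $N\succeq0$ means that $N$ is symmetric and positive semidefinite. With $A^+$ denoting the pseudoinverse, we set

$$\rho_0=\|B-AA^+B\|_2^2,\qquad \varphi=\frac{1+\sqrt5}{2}.\tag{2}$$

The method of [1] does not carry over. The analogue of $\alpha$ is the matrix $I+X^TX$. Fixing it to be $2I$ leaves the unbalanced Procrustes problem $\min\{\|AX-B\|^2:X^TX=I\}$, which Shu [16] recently proved to be NP-hard. Nevertheless, problem (1) is always within the factor $\varphi$ of a convex problem, and it often has the same value.

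In section 2 we rewrite (1) in terms of an orthogonal projector and obtain a semidefinite relaxation. Section 3 gives an eigenvalue condition under which the relaxation is exact. The condition holds if $d=1$, if $m\le n$, or if $\rho\ge\rho_0$. Section 4 contains the main result: for arbitrary data, any feasible point of the relaxation can be rounded at the cost of a factor $\varphi$, and no smaller factor is possible for this relaxation. In section 5 we show that computing $f^*$ to high accuracy becomes NP-hard once we allow $m=n+1$ and $\rho\ge\theta\rho_0$, for any fixed $\theta\in(0,1)$. Section 6 presents a globally convergent algorithm for $\rho>\rho_0$ that needs no semidefinite programming, together with an example.

## 2. Simplified formulation and a convex relaxation.

Let $D=(A,B)$ and $M=D^TD$. Matrices of order $n+d$ are partitioned into blocks of sizes $n$ and $d$. For $X\in\mathbb R^{n\times d}$ put

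$$Z(X)=\begin{pmatrix}X\\-I\end{pmatrix},\qquad P(X)=Z(X)(I+X^TX)^{-1}Z(X)^T.$$

The matrix $P(X)$ is the orthogonal projector onto the range of $Z(X)$. The constraint in (1) reads $(E,R)Z(X)=-DZ(X)$, and its solution of least norm is $(E,R)=-DP(X)$. Hence

$$f^*=\min_X\left\{\mathcal H(X)\equiv\mathcal E(X)+\rho\|X\|^2\right\},\qquad \mathcal E(X)=\operatorname{tr}(MP(X)).\tag{3}$$

The minimum is attained because $\mathcal H$ is coercive. In terms of the corrected matrix $U=A+E$ we also have

$$\mathcal E(X)=\min_U\left\{\|U-A\|^2+\|UX-B\|^2\right\}.\tag{4}$$

The blocks of $P=P(X)$ satisfy

$$P_{22}=(I+X^TX)^{-1},\qquad X=-P_{12}P_{22}^{-1}.\tag{5}$$

Conversely, let $P$ be an orthogonal projector of rank $d$ with $P_{22}\succ0$. Its last $d$ columns span its range, so $P=P(X)$ for the matrix $X$ in (5).

By (5), the penalty equals $\rho\operatorname{tr}(P_{22}^{-1}-I)$, which is a convex function of $P$. The only nonconvexity left is the requirement that $P$ be a projector. The convex hull of the projectors of rank $d$ is $\{0\preceq P\preceq I,\ \operatorname{tr}P=d\}$; see [14]. We therefore define

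$$\mathcal P=\{P:\ 0\preceq P\preceq I,\ \operatorname{tr}P=d,\ P_{22}\succ0\}$$

and consider the convex problem

$$r^*=\min_{P\in\mathcal P}\left\{\mathcal F(P)\equiv\operatorname{tr}(MP)+\rho\operatorname{tr}(P_{22}^{-1}-I)\right\}.\tag{6}$$

The sublevel sets of $\mathcal F$ in $\mathcal P$ are compact, so this minimum is attained. Since $\mathcal F(P(X))=\mathcal H(X)$, we have $r^*\le f^*$.

By a Schur complement, (6) is the semidefinite program

$$\min_{P,W}\left\{\operatorname{tr}(MP)+\rho\operatorname{tr}(W-I):\ \begin{pmatrix}W&I\\I&P_{22}\end{pmatrix}\succeq0,\ 0\preceq P\preceq I,\ \operatorname{tr}P=d\right\}.\tag{7}$$

Since $r^*\le\mathcal H(0)=\|B\|^2$, we may add the constraint $\operatorname{tr}W\le3(n+d)+\|B\|^2/\rho$. The feasible set is then bounded, and $P=\frac d{n+d}I$, $W=2P_{22}^{-1}$ is strictly feasible. For rational data, the ellipsoid method [10] therefore solves (6) to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.

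## 3. Exactness of the relaxation.

We call the relaxation *exact* if $r^*=f^*$. A single excess equation can destroy this property.

**Example.** Let $d\ge2$, $m=d$, $n=d-1$, and take $A=0$, $B=\sigma I$, $\rho=1$, where $\sigma\ge1$. If $w_1,\dots,w_d$ are the eigenvalues of $I+X^TX$, then

$$\mathcal H(X)=\sum_{i=1}^d\left(\frac{\sigma^2}{w_i}+w_i-1\right).$$

One eigenvalue equals $1$ because $X$ has only $d-1$ rows. The best value for each of the others is $\sigma$. On the other hand, $\operatorname{diag}(I_{d-1},I_d/d)$ belongs to $\mathcal P$. Thus

$$f^*=\sigma^2+(d-1)(2\sigma-1),\qquad r^*\le\sigma^2+d(d-1),\tag{8}$$

and $r^*<f^*$ whenever $2\sigma>d+1$. □

The next theorem gives a sufficient condition for exactness. Like the classical solvability condition for TLS [9], it compares an eigenvalue of an augmented matrix with $\lambda_1(A^TA)$. Put

$$M_\rho=\begin{pmatrix}A^TA&A^TB\\B^TA&B^TB-\rho I\end{pmatrix}.$$

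**THEOREM 3.1.** *Suppose that*

$$\gamma\equiv\lambda_1(A^TA)-\lambda_d(M_\rho)\ge0.\tag{9}$$

*Then $r^*=f^*$. If $\gamma>0$, then (3) has a unique solution $X^*$, and*

$$\mathcal F(P)-f^*\ge\frac\gamma2\|P-P(X^*)\|^2\qquad\text{for all }P\in\mathcal P.\tag{10}$$

*Proof.* Assume first that $\gamma>0$. Let $P^*$ solve (6), and let

$$K=\nabla\mathcal F(P^*)=M-\rho\operatorname{diag}\left(0,(P^*_{22})^{-2}\right).$$

Since $P^*_{22}\preceq I$, we have $K\preceq M_\rho$, so $\lambda_d(K)\le\lambda_d(M_\rho)$. Deleting the last $d$ rows and columns of $K$ leaves $A^TA$, so interlacing gives $\lambda_{d+1}(K)\ge\lambda_1(A^TA)$. Therefore $\lambda_{d+1}(K)-\lambda_d(K)\ge\gamma$.

Let $P_K$ be the spectral projector for the $d$ smallest eigenvalues of $K$. Take any $P$ with $0\preceq P\preceq I$ and $\operatorname{tr}P=d$, and put $\beta=\operatorname{tr}((I-P_K)P)=\operatorname{tr}(P_K(I-P))$. As in the curvature lemma of [18],

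$$\operatorname{tr}(K(P-P_K))=\operatorname{tr}(K(I-P_K)P)-\operatorname{tr}(KP_K(I-P))\ge\gamma\beta\ge\frac\gamma2\|P-P_K\|^2.\tag{11}$$

The last inequality uses $\operatorname{tr}P^2\le d$.

The point $P^*+s(P_K-P^*)$ lies in $\mathcal P$ for $0\le s<1$, so optimality gives $\operatorname{tr}(K(P_K-P^*))\ge0$. By (11), $P^*=P_K$. Hence $P^*=P(X^*)$ for some $X^*$, and $r^*=f^*$. Convexity of $\mathcal F$ and (11) give (10), and uniqueness follows from (10) and (5).

Now let $\gamma=0$. Problems (3) and (6) make sense for every symmetric $M$, and the argument above applies with $M_{11}$ in place of $A^TA$. A perturbation $\Delta$ of $M$ changes $f^*$ and $r^*$ by at most $d\|\Delta\|_2$. It therefore suffices to make $\gamma$ positive by an arbitrarily small perturbation of $M$.

Put $N=M_\rho-\lambda_1(M_{11})I$ and $k=\dim\operatorname{Null}(N_{11})$. Then $N_{11}\succeq0$, and $N$ has at most $n$ positive eigenvalues. Diagonalize $N_{11}$ and eliminate its positive definite part. The Schur complement has the form

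$$N'=\begin{pmatrix}0&F\\F^T&S\end{pmatrix},\qquad F\in\mathbb R^{k\times d},$$

and it has at most $k$ positive eigenvalues. The number of positive (negative) eigenvalues of such a matrix is $\operatorname{rank}F$ plus the number of positive (negative) eigenvalues of the compression of $S$ to $\operatorname{Null}(F)$; see [4].

Let $\mathcal J\subseteq\operatorname{Null}(F)$ be spanned by the eigenvectors of this compression with positive eigenvalues. Then $\dim\mathcal J\le k-\operatorname{rank}F$. Thus there is a matrix $F_1$ that vanishes on $\mathcal J^\perp$ and maps $\mathcal J$ injectively into $\operatorname{Range}(F)^\perp$. Replace $F$ by $F+\epsilon F_1$ and $S$ by $S-\epsilon I$, where $\epsilon>0$. This changes $M$ by $O(\epsilon)$ and leaves $M_{11}$ fixed. The matrix $S-\epsilon I$ is negative definite on

$$\operatorname{Null}(F+\epsilon F_1)=\operatorname{Null}(F)\cap\mathcal J^\perp.$$

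Hence the perturbed $N$ has $d$ negative eigenvalues, which means that $\gamma>0$. □

**COROLLARY 3.1.** *The relaxation is exact in each of the following cases:*

(i) $d=1$;

(ii) $\operatorname{rank}(A,B)\le n$, *and in particular* $m\le n$;

(iii) $\rho\ge\rho_0$.

*Proof.* In case (i), condition (9) follows from interlacing. In the other cases it suffices to find a subspace of dimension at least $d$ on which $M_\rho$ is negative semidefinite, since then $\lambda_d(M_\rho)\le0\le\lambda_1(A^TA)$. In case (ii) take $\operatorname{Null}(D)$. In case (iii) take the range of $Z=Z(A^+B)$, for which

$$Z^TM_\rho Z=(B-AA^+B)^T(B-AA^+B)-\rho I\preceq0.\qquad\square$$

**Remarks.**

1. Case (i) is the known hidden convexity of [1, 20]. For $d=1$, minimizing $\mathcal F$ subject to $P_{22}=1/\alpha$ is the semidefinite relaxation of the trust region subproblem that defines $\mathcal G(\alpha)$.
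2. Case (ii) covers all square systems, such as those of image deblurring, for every $d$ and every $\rho$. The Procrustes subproblem of section 1 is no easier for square $A$, since a QR factorization reduces the overdetermined case to that one.
3. General topological criteria for hidden convexity, with an application to Procrustes problems, are developed in [5].

## 4. Solving the problem approximately for general data.

We now drop condition (9). Section 4.1 shows how to turn a matrix $0\preceq P\preceq I$ into a candidate solution, with an explicit error term. In section 4.2 we shrink the eigenvalues of $P$ so as to balance the resulting error against the penalty.

### 4.1. A rounding lemma.

The idea is to append $d$ zero columns to $A$. In the enlarged problem, $P$ gives rise to a feasible point that is no more expensive. If the corrected matrix has rank at most $n$, the extra columns can then be removed by a rotation. This last step is the one behind the Procrustes description of the Bures–Wasserstein distance [3].

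**LEMMA 4.1.** *Let $0\preceq P\preceq I$ with $P_{22}\succ0$, and let $\Pi$ be an orthogonal projector in $\mathbb R^m$ of rank at most $n$. Then one can construct $X\in\mathbb R^{n\times d}$ such that*

$$X^TX\preceq P_{22}^{-1}-I,\qquad \mathcal E(X)\le\operatorname{tr}(MP)+\operatorname{tr}\left[(I-\Pi)D(I-P)D^T\right].\tag{12}$$

*Proof.* Put $T=P_{22}$, $Y=-P_{12}T^{-1}$, and $Z=Z(Y)$. Then

$$P-ZTZ^T=\operatorname{diag}(P_{11}-P_{12}T^{-1}P_{21},\,0)\succeq0.$$

In particular $ZTZ^T\preceq I$. Hence $T^{1/2}Z^TZT^{1/2}\preceq I$, that is, $I+Y^TY\preceq T^{-1}$. We may therefore define

$$\tilde X=\begin{pmatrix}Y\\(T^{-1}-I-Y^TY)^{1/2}\end{pmatrix},\qquad \tilde R=\Pi DZT,\qquad \tilde U=(\Pi A,0)-\tilde R\tilde X^T,\tag{13}$$

where the zero block has $d$ columns. We have $I+\tilde X^T\tilde X=T^{-1}$, and so

$$\tilde U\tilde X-\Pi B=\Pi DZ-\tilde R(T^{-1}-I)=\tilde R.$$

Splitting each residual along $\Pi$ and $I-\Pi$, we obtain

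$$\begin{aligned}\|\tilde U-(A,0)\|^2+\|\tilde U\tilde X-B\|^2&=\|(I-\Pi)D\|^2+\operatorname{tr}(\tilde RT^{-1}\tilde R^T)\\&=\|(I-\Pi)D\|^2+\operatorname{tr}(\Pi DZTZ^TD^T)\\&\le\|(I-\Pi)D\|^2+\operatorname{tr}(\Pi DPD^T).\end{aligned}\tag{14}$$

The last expression equals the bound on $\mathcal E(X)$ in (12).

Since $\tilde U=\Pi\tilde U$ has rank at most $n$, there is $V\in\mathbb R^{(n+d)\times n}$ with

$$V^TV=I,\qquad \tilde UVV^T=\tilde U,\qquad A^T\tilde UV\succeq0.\tag{15}$$

Indeed, choose $V$ with the first two properties, and multiply it on the right by an orthogonal matrix obtained from a polar decomposition of $A^T\tilde UV$.

Set $U=\tilde UV$ and $X=V^T\tilde X$. Then

$$UX=\tilde U\tilde X,\qquad \|U\|=\|\tilde U\|,\qquad X^TX\preceq\tilde X^T\tilde X=T^{-1}-I.$$

Let $V_1$ consist of the first $n$ rows of $V$. Since $\|V_1\|_2\le1$ and $A^TU\succeq0$,

$$\langle(A,0),\tilde U\rangle=\operatorname{tr}(A^TUV_1^T)\le\operatorname{tr}(A^TU).$$

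It follows that $\|U-A\|\le\|\tilde U-(A,0)\|$. Now (4) and (14) give (12). □

The lemma places no condition on $\operatorname{tr}P$. If $\operatorname{rank}D\le n$, we can let $\Pi$ project onto the range of $D$, and then $\mathcal H(X)\le\mathcal F(P)$. In that case every $\epsilon$-optimal solution of (6) yields an $\epsilon$-optimal solution of (3).

### 4.2. The golden ratio bound.

We first bound the two terms of $\mathcal H$ separately.

**THEOREM 4.1.** *For every $P\in\mathcal P$ and every $t\ge1$, one can construct $X$ such that*

$$\mathcal E(X)\le\left(1+\frac1t\right)\operatorname{tr}(MP),\qquad X^TX\preceq t\,(P_{22}^{-1}-I).\tag{16}$$

*Proof.* Let $P=\sum_{i=1}^{n+d}p_iv_iv_i^T$ be a spectral decomposition. Define

$$h(p)=\frac{p}{p+t(1-p)},\qquad \hat P=h(P)=\sum_ih(p_i)v_iv_i^T.\tag{17}$$

Then $0\preceq\hat P\preceq I$. We claim that $\hat P_{22}\succeq h(P_{22})$. This is trivial for $t=1$. For $t>1$ we have

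$$h(P)=\frac{tN^{-1}-I}{t-1},\qquad N=tI-(t-1)P\succ0,$$

and the claim follows from $(N^{-1})_{22}\succeq(N_{22})^{-1}$. Consequently $\hat P_{22}\succ0$, and

$$\hat P_{22}^{-1}-I\preceq h(P_{22})^{-1}-I=t\,(P_{22}^{-1}-I).\tag{18}$$

Next put $w_i=(1-h(p_i))\|Dv_i\|^2$, and let $J$ index the $d$ smallest of these numbers. Since $0\le p_i\le1$ and $\sum_ip_i=d$, we have $\sum_{i\in J}w_i\le\sum_ip_iw_i$. Let $\Pi$ project onto the span of the $n$ vectors $Dv_i$ with $i\notin J$. Then

$$\operatorname{tr}\left[(I-\Pi)D(I-\hat P)D^T\right]=\sum_i(1-h(p_i))\|(I-\Pi)Dv_i\|^2\le\sum_{i\in J}w_i\le\sum_ip_iw_i.$$

Apply Lemma 4.1 to $\hat P$ and $\Pi$. By (18), the resulting $X$ satisfies the second inequality in (16). Moreover,

$$\mathcal E(X)\le\sum_i\left[h(p_i)+p_i(1-h(p_i))\right]\|Dv_i\|^2=\sum_i\left[p_i+(1-p_i)h(p_i)\right]\|Dv_i\|^2.$$

By (17), $(1-p)h(p)\le p/t$ on $[0,1]$. Since $\sum_ip_i\|Dv_i\|^2=\operatorname{tr}(MP)$, the first inequality follows. □

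The two factors in (16) coincide when $t=\varphi$.

**THEOREM 4.2.** *For all $A$, $B$, and $\rho>0$, every $P\in\mathcal P$ can be rounded to a matrix $X$ with $\mathcal H(X)\le\varphi\,\mathcal F(P)$. In particular,*

$$r^*\le f^*\le\frac{1+\sqrt5}{2}\,r^*.\tag{19}$$

*No smaller constant is valid in (19) for all instances, even among those with $m=n+1$.*

*Proof.* The first assertion is (16) with $t=\varphi$, since $1+1/\varphi=\varphi$. For the last one, take $\sigma=\varphi d$ in (8). Using $\varphi^2=\varphi+1$, we get

$$\liminf_{d\to\infty}\frac{f^*}{r^*}\ge\frac{\varphi^2+2\varphi}{\varphi^2+1}=\varphi.\qquad\square$$

The resulting method needs one semidefinite program and a fixed number of matrix factorizations.

**ALGORITHM MTRTLSG.**

**Input:** $A$, $B$, $\rho>0$, and a tolerance $\epsilon\ge0$.

**Output:** a matrix $X$ with $\mathcal H(X)\le\varphi(f^*+\epsilon)$.

1. Use (7) to find $P\in\mathcal P$ with $\mathcal F(P)\le r^*+\epsilon$.
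2. Compute $P=\sum_ip_iv_iv_i^T$, and form $\hat P$ by (17) with $t=\varphi$.
3. Select the $n$ indices with the largest values of $(1-h(p_i))\|Dv_i\|^2$. Let $\Pi$ project onto the span of the corresponding vectors $Dv_i$.
4. Form $\tilde X$ and $\tilde U$ by (13), with $\hat P$ in place of $P$.
5. Compute $V$ as in (15), and set $X=V^T\tilde X$.

**Remarks.**

1. If $P$ is a projector, then $\hat P=P$ and $(1-p_i)h(p_i)=0$ for all $i$, so the rounding loses nothing. Thus for $\gamma>0$ and $\epsilon=0$ the algorithm returns the optimal solution.
2. The second bound in (16) is a matrix inequality. The factor $\varphi$ therefore also holds for any penalty $\|XL\|^2$ that couples the right-hand sides, with $\operatorname{tr}(L^T(P_{22}^{-1}-I)L)$ as its relaxation.
3. For the constrained problem $\min\{\mathcal E(X):\|X\|^2\le\delta\}$, relax the constraint to $\operatorname{tr}(P_{22}^{-1}-I)\le\delta$ and take $t=1$. The output is feasible and optimal up to the factor $2$.
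4. For a penalty $\rho\|LX\|^2$, with $L$ nonsingular of condition number $\kappa$, we obtain only the factor $\max\{2,\kappa^2\}$. It follows by solving (6) with the parameter $\rho\lambda_1(L^TL)$ and taking $t=1$.

## 5. The case $m=n+1$.

By Corollary 3.1, $f^*$ can be computed to high accuracy in polynomial time if $m\le n$ or $\rho\ge\rho_0$. We now show that this is impossible just beyond both limits, whatever method is used.

**THEOREM 5.1.** *Fix $\theta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $f^*$ to within $\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$, for all rational instances with*

$$m=d=n+1,\qquad \rho\ge\theta\|B\|_2^2.$$

*Every such instance satisfies $\rho\ge\theta\rho_0$.*

The proof shows that small perturbations of the example in section 3, with $\sigma$ close to $1$, encode an unbalanced Procrustes problem.

### 5.1. A Procrustes problem with an explicit gap.

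Let $A_0\in\mathbb R^{(n+1)\times n}$ be the matrix $\operatorname{diag}(1,2,\dots,n)$ with a zero row appended. For a unit vector $y\in\mathbb R^{n+1}$ and a symmetric matrix $C$, define

$$\psi(y)=\|(I-yy^T)A_0\|_*=\max\{\langle A_0,Q\rangle:\ Q^TQ=I_n,\ Q^Ty=0\},$$

$$\Psi(C)=\min_{\|y\|=1}\{y^TCy-\psi(y)\}.$$

Since $yy^T=I-QQ^T$, this is a Procrustes problem for an $(n+1)\times n$ matrix $Q$. The NP-hardness of such problems is due to Shu [16]. We need a version with an explicit gap, so we include a proof. We start from the NP-complete partition problem [7]: given a vector $a$ of $n$ positive integers, decide whether $a^Ts=0$ for some $s\in\{-1,1\}^n$.

**LEMMA 5.1.** *Given $a$, one can compute in polynomial time a rational symmetric matrix $C$ and rational numbers $v$ and $\omega>0$ such that $\Psi(C)\le v+\omega/16$ if a partition exists, and $\Psi(C)\ge v+7\omega/16$ otherwise.*

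*Proof.* Write $\bar y=(y_1,\dots,y_n)^T$, $p_i=y_i^2$, and $k_i(\tau)=i^2/(i^2+\tau^2)$. If $\sigma_1,\dots,\sigma_n$ are the singular values of $(I-yy^T)A_0$, the matrix determinant lemma gives

$$\chi_p(\tau)\equiv1-\sum_{i=1}^np_ik_i(\tau)=\prod_{j=1}^n\frac{\tau^2+\sigma_j^2}{\tau^2+j^2}\in(0,1]\qquad(\tau>0).$$

Since $\int_0^\infty\log\frac{\tau^2+\sigma_j^2}{\tau^2+j^2}\,d\tau=\pi(\sigma_j-j)$, we obtain

$$\psi(y)=\frac{n(n+1)}2+\frac1\pi\int_0^\infty\log\chi_p(\tau)\,d\tau.\tag{20}$$

Define $p^*$ by the partial fraction expansion $\chi_{p^*}(\tau)=\prod_j\frac{\tau^2+(j-1/2)^2}{\tau^2+j^2}$. Explicitly,

$$p_i^*=-\frac{\prod_j\left((j-\frac12)^2-i^2\right)}{i^2\prod_{j\ne i}(j^2-i^2)}.$$

The two products contain $i$ and $i-1$ negative factors, so $p_i^*>0$. Also $\sum_ip_i^*=1-\chi_{p^*}(0)<1$. By (20), $\psi(y)=n^2/2$ whenever $p=p^*$.

For $u,u^*\in(0,1]$ we have $\log u\le\log u^*+(u-u^*)/u^*-(u-u^*)^2/2$. Inserting this in (20) yields

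$$\psi(y)\le\frac{n^2}2-g^T(p-p^*)-\frac14(p-p^*)^TH(p-p^*),\tag{21}$$

where

$$g_i=\frac1\pi\int_0^\infty\frac{k_i}{\chi_{p^*}}\,d\tau,\qquad H_{ij}=\frac2\pi\int_0^\infty k_ik_j\,d\tau=\frac{ij}{i+j}.$$

The matrix $H$ is positive definite because the functions $k_i$ are linearly independent. Partial fractions give $k_i/\chi_{p^*}=\sum_j\beta_{ij}/(\tau^2+(j-\frac12)^2)$ with rational $\beta_{ij}$, so $g_i=\sum_j\beta_{ij}/(2j-1)$. Thus $p^*$ and $g$ are rational and computable in polynomial time.

Put $c_i=a_i/\sqrt{p_i^*}$, and define the rational numbers

$$v=-\frac{n^2}2-g^Tp^*,\qquad \omega=\frac{\min_ip_i^*}{4\|c\|^2\operatorname{tr}H^{-1}}.$$

Given $y$, choose signs $s_i$ with $y_i=s_i|y_i|$, and let $z_i=s_i\sqrt{p_i^*}$. Then $|p_i-p_i^*|\ge\sqrt{p_i^*}\,|y_i-z_i|$ and $c^Tz=a^Ts$. From (21) and $\lambda_1(H)\ge1/\operatorname{tr}H^{-1}$ we get

$$-g^Tp-\psi(y)-v\ge\omega\|c\|^2\|\bar y-z\|^2\ge\omega(c^T\bar y-a^Ts)^2.$$

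Let $\tilde C$ be $\omega cc^T-\operatorname{diag}(g)$, bordered by a zero row and column. Then

$$y^T\tilde Cy-\psi(y)-v\ge\omega\left[(c^T\bar y-a^Ts)^2+(c^T\bar y)^2\right]\ge\frac\omega2(a^Ts)^2.$$

If there is no partition, it follows that $\Psi(\tilde C)\ge v+\omega/2$. If $a^Ts=0$ for some $s$, a unit vector $y$ with $y_i=s_i\sqrt{p_i^*}$ for $i\le n$ gives $\Psi(\tilde C)=v$. Finally, approximate the square roots in $\tilde C$ to obtain a rational symmetric $C$ with $\|C-\tilde C\|_2\le\omega/16$. □

### 5.2. Proof of Theorem 5.1.

Fix rational numbers $\eta\in(0,1]$ and $\zeta>0$ such that $\sigma=1+\eta^2$ satisfies $\theta(\sigma+\zeta)^2\le1$. Take $C$, $v$, and $\omega$ from Lemma 5.1, and put

$$A_1=\frac{A_0}{2\eta},\qquad B_1=\frac C{2\eta^2}.$$

Compute an integer $\Lambda\ge2\|A_1\|+2\sigma\|B_1\|$ of polynomial length, and consider the instance

$$A=\delta A_1,\qquad B=\sigma I+\delta B_1,\qquad\rho=1,\qquad\text{where }\ \delta=\min\left\{\frac\zeta\Lambda,\ \frac{\eta^2\omega}{4\Lambda^2}\right\}.$$

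It has $m=d=n+1$ and $\theta\|B\|_2^2\le\rho$.

Insert (4) in (3) and minimize over $X$ first. This gives

$$f^*=\min_U\left\{\|U-A\|^2+\operatorname{tr}\left[BB^T(I+UU^T)^{-1}\right]\right\}=\min_U\left\{\phi_0(U)+\delta\phi_1(U)+\delta^2\phi_2(U)\right\},$$

where $0\le\phi_2\le\|A_1\|^2+\|B_1\|^2\le\Lambda^2/4$ and

$$\phi_0(U)=\|U\|^2+\sigma^2\operatorname{tr}(I+UU^T)^{-1},\qquad \phi_1(U)=2\sigma\operatorname{tr}\left[B_1(I+UU^T)^{-1}\right]-2\langle A_1,U\rangle.$$

Let $u_1,\dots,u_n$ be the singular values of $U$. Let $Q$ be obtained from a singular value decomposition of $U$ by replacing every $u_i$ with $1$. Put $e=\|U-\eta Q\|$ and $f_0=\sigma^2+n(2\sigma-1)$. Since $(u+\eta)^2\ge\eta^2(1+u^2)$ for $u\ge0$,

$$\phi_0(U)=f_0+\sum_i\frac{(u_i^2-\eta^2)^2}{1+u_i^2}\ge f_0+\eta^2e^2.\tag{22}$$

The matrices $U$ and $\eta Q$ have the same singular vectors, and $u\mapsto1/(1+u^2)$ is $1$-Lipschitz. Hence

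$$|\phi_1(U)-\phi_1(\eta Q)|\le\Lambda e.\tag{23}$$

If $y$ is a unit vector with $Q^Ty=0$, then $\sigma(I+\eta^2QQ^T)^{-1}=I+\eta^2yy^T$, and so

$$\phi_1(\eta Q)=2\operatorname{tr}B_1+y^TCy-\langle A_0,Q\rangle.$$

The minimum of this expression over all $Q$ with orthonormal columns is $2\operatorname{tr}B_1+\Psi(C)$.

We bound $f^*$ from above by taking $U=\eta Q$ with a minimizing $Q$. We bound it from below by (22), (23), and $\eta^2e^2-\delta\Lambda e\ge-\delta^2\Lambda^2/(4\eta^2)$. The result is

$$\left|\frac{f^*-f_0}\delta-2\operatorname{tr}B_1-\Psi(C)\right|\le\frac{\delta\Lambda^2}{4\eta^2}\le\frac\omega{16}.$$

Knowing $f^*$ to within $\epsilon=\delta\omega/16$ therefore determines $\Psi(C)$ to within $\omega/8$. By Lemma 5.1 this decides the partition problem. Both the length of the instance and $\log(1/\epsilon)$ are polynomial in the length of $a$. □

**Remark.** The accuracy used in this reduction is exponentially small. Theorem 5.1 does not rule out an approximation factor below $\varphi$ by some other method, and we leave that question open.

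## 6. An alternating algorithm and an example.

The program (7) is expensive for large $n$ and $d$. For $\rho>\rho_0$ it can be avoided. This range includes every $\rho>0$ when $A$ has full row rank.

### 6.1. The algorithm and its global convergence.

By (4), problem (1) amounts to minimizing the coercive polynomial

$$f(U,X)=\|U-A\|^2+\|UX-B\|^2+\rho\|X\|^2.$$

With $R=UX-B$, its stationary points are given by

$$U-A+RX^T=0,\qquad U^TR+\rho X=0.\tag{24}$$

For orthogonal $Q$, replacing $(U,X)$ by $(UQ,Q^TX)$ changes only the first term of $f$. The best choice is $Q=V_1V_2^T$, where $U^TA=V_1\Sigma V_2^T$ is a singular value decomposition [15]. After this *rotation step* we have $A^TU\succeq0$. This condition singles out the optimum among the stationary points.

**THEOREM 6.1.** *Suppose that $\rho>\rho_0$. Then $f$ has exactly one stationary point with $A^TU\succeq0$. It is the unique global minimizer of $f$, and the Hessian of $f$ is positive definite there.*

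*Proof.* Such a point exists: apply the rotation step to a global minimizer. Let $(U,X)$ be any such point, and put $S=I-RR^T/\rho$. From (24),

$$A=SU,\qquad AX-B=R(I+X^TX).$$

We show that $S\succ0$. If $y\in\operatorname{Null}(A^T)$, then $R^Ty=-(I+X^TX)^{-1}B^Ty$, and so

$$\|R^Ty\|^2\le\|B^Ty\|^2=\|(B-AA^+B)^Ty\|^2\le\rho_0\|y\|^2.$$

Thus $S$ is positive definite on $\operatorname{Null}(A^T)$. Every $z\in\mathbb R^m$ can therefore be written as $z=y+w$, with $y\in\operatorname{Null}(A^T)$ and $Sw\perp\operatorname{Null}(A^T)$. Then $Sw=Ac=SUc$ for some $c$, and

$$z^TSz=y^TSy+w^TSUc=y^TSy+c^TA^TUc\ge0.$$

Hence $S\succeq0$. If $Sz=0$, then $A^Tz=U^TSz=0$, which forces $z=0$. So $S\succ0$, that is, $\|R\|_2<\sqrt\rho$.

This inequality is the optimality certificate familiar from nuclear norm regularized factorization; see, e.g., [12]. For arbitrary increments $\Delta_U$ and $\Delta_X$, let $\Delta_R$ be the resulting change of $UX-B$. By (24),

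$$\begin{aligned}f(U+\Delta_U,X+\Delta_X)-f(U,X)&=\|\Delta_U\|^2+\rho\|\Delta_X\|^2+2\langle R,\Delta_U\Delta_X\rangle+\|\Delta_R\|^2\\&\ge\left(1-\frac{\|R\|_2}{\sqrt\rho}\right)\left(\|\Delta_U\|^2+\rho\|\Delta_X\|^2\right).\end{aligned}\tag{25}$$

All the assertions follow from (25). □

**ALGORITHM MTRTLSA.**

**Input:** $A$, $B$, $\rho>\rho_0$, and any $X_0\in\mathbb R^{n\times d}$.

**Output:** a sequence $X_k$ that converges to the solution of (3).

For $k=0,1,2,\dots$ perform the following steps:

1. Set $\bar U_k=(A+BX_k^T)(I+X_kX_k^T)^{-1}$.
2. Compute a singular value decomposition $\bar U_k^TA=V_1\Sigma V_2^T$, and set $U_{k+1}=\bar U_kV_1V_2^T$.
3. Set $X_{k+1}=(U_{k+1}^TU_{k+1}+\rho I)^{-1}U_{k+1}^TB$.

One iteration costs $O(n(m+n)(n+d))$ operations.

**THEOREM 6.2.** *Suppose that $\rho>\rho_0$. For every $X_0$, the iterates $(U_k,X_k)$ converge to the minimizer of $f$. Moreover, there is $q<1$ such that the values $f_k=f(U_k,X_k)$ satisfy $f_{k+1}-f^*\le q(f_k-f^*)$ for all sufficiently large $k$.*

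*Proof.* Step 1 minimizes $f(\cdot,X_k)$, step 2 is the rotation step, and step 3 minimizes $f(U_{k+1},\cdot)$. Hence $f_{k+1}\le f(\bar U_k,X_k)\le f_k$ for $k\ge1$. In particular, the iterates are bounded and $\|X_k\|^2\le f_1/\rho$.

For $k\ge1$ we have $A^TU_k\succeq0$ and $\nabla_Xf(U_k,X_k)=0$, while

$$\nabla_Uf(U_k,X_k)=2(U_k-\bar U_k)(I+X_kX_k^T).$$

Therefore

$$f_k-f_{k+1}\ge\operatorname{tr}\left[(U_k-\bar U_k)(I+X_kX_k^T)(U_k-\bar U_k)^T\right]\ge\frac{\|\nabla f(U_k,X_k)\|^2}{4(1+f_1/\rho)}.\tag{26}$$

It follows that every limit point is stationary and satisfies $A^TU\succeq0$. By Theorem 6.1, the whole sequence converges to the minimizer. The Hessian is positive definite there, so $f-f^*\le c\|\nabla f\|^2$ in a neighborhood, for some constant $c$. Combining this with (26) gives the linear rate. □

### 6.2. Example.

The rotation step is needed even for $m=n=d=1$. Let $A=3$, $B=4$, and $\rho=1$, so that $\rho_0=0$ and

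$$\mathcal H(x)=\frac{(3x-4)^2}{1+x^2}+x^2.$$

The point $(U,X)=(-1,-2)$ satisfies (24), and the Hessian of $f$ there is $\operatorname{diag}(10,4)$. It is thus a strict local minimizer, with value $24$. Plain alternating least squares, which omits step 2, never leaves it.

At this point $A^TU=-3<0$. Started from $X_0=-2$, algorithm MTRTLSA computes $\bar U_0=-1$ and reverses its sign, which gives $(U_1,X_1)=(1,2)$. The next iterates are $X_2\approx1.507$, $X_3\approx1.281$, and $X_4\approx1.176$. They converge to the positive root $x^*\approx1.0945$ of $x^5+2x^3+12x^2-6x-12=0$, and the optimal value is $f^*\approx1.4315$.
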